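# The Limit Distribution of Stochastic Gradient Descent in Overparameterized Learning, Including the Critical Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparameterized regression problem has a manifold of global minima, among which stochastic gradient descent (SGD) with a constant learning rate selects at random. Chemnitz and Engel attached a Lyapunov exponent $\lambda$ to each minimum. They showed that a regular minimum lies in the support of the limit of SGD if $\lambda<0$ and outside it if $\lambda>0$. We settle the case $\lambda=0$ and determine the null sets of the limit distribution. Outside an explicit closed set, which contains no regular minimum, the law of the limit is equivalent to the volume measure on $\{\lambda<0\}$. In particular, the critical minima carry no mass there. Moreover, convergence is exponential, and its exact rate is the value of $\lambda$ at the limit. The results allow mini-batches. For SGD with momentum and a random initial velocity, they hold at every learning rate with no exceptional set.

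## 1 Introduction

A network with more parameters than training examples can usually fit its data in infinitely many ways, and the optimizer decides which fit is obtained. One mechanism behind this decision is dynamical stability: at a fixed learning rate, some global minima repel the iterates (Wu et al., 2018).

For SGD, Chemnitz and Engel (2025) made this precise. The linearization at a global minimum $x^*$ is a product of random matrices, with top Lyapunov exponent $\lambda(x^*)$ transversal to the manifold of minima. Their Theorem B states that a *regular* minimum belongs to the support of the limit $X_{\lim}$ of SGD if $\lambda(x^*)<0$, and does not if $\lambda(x^*)>0$. They leave the case $\lambda(x^*)=0$ open.

This case matters even when $\{\lambda=0\}$ is a hypersurface. Training tends to move towards the boundary of the stable region (Cohen et al., 2021), and a statement about the support does not exclude that much of the mass of $X_{\lim}$ sits on this boundary. Deterministic gradient descent can indeed converge to critical minima from an open set of initial points, at a polynomial rate (MacDonald and Vidal, 2026). We show that sampling noise rules this out.

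### 1.1 Contributions

Under the standing hypotheses of Chemnitz and Engel, and outside an explicit closed exceptional set, we prove the following (Theorem A).

- **The critical case.** Almost surely, SGD does not converge to a minimum with $\lambda\ge0$. A minimum therefore lies in the support of $X_{\lim}$ *if and only if* it lies in the closure of $\{\lambda<0\}$. Nothing is assumed about the size or shape of $\{\lambda=0\}$.
- **The measure class.** The law of $X_{\lim}$ and the volume measure on $\{\lambda<0\}$ have the same null sets.
- **The exact rate.** Almost every convergent trajectory satisfies $|X_n-X_{\lim}|=e^{n\lambda(X_{\lim})+o(n)}$.

Mini-batches are allowed, and the linearization need not be irreducible. For SGD with momentum and a random initial velocity, the exceptional set is empty (Theorem B). Both theorems follow from a result on random iterations with a manifold of fixed points (Theorem C).

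### 1.2 Related Literature

The closest work is Chemnitz and Engel (2025); see also the exposition in Chemnitz et al. (2025). We take from it the setting, the exponent $\lambda$, the flattening coordinates and the blocking argument behind Lemma 3.1. Crăciun and Ghoshdastidar (2025) verify its non-singularity hypothesis for common architectures and almost every learning rate. Mean-square stability of linearized SGD is studied by Wu et al. (2018) and Mulayoff and Michaeli (2024). Ziyin et al. (2023) use Lyapunov exponents to study SGD at saddle points.

Chen et al. (2025) prove that randomized coordinate descent avoids non-degenerate saddles. They first show that convergence to such a point must be exponential, and then that this happens only on a null set. Our proof has the same two stages. Their saddles are isolated, however, whereas here the limit ranges over a continuum and depends on the noise.

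For random interval and circle maps, a vanishing exponent is known to produce intermittency (Gharaei and Homburg, 2017; Goverse et al., 2025). In those settings the exponent is a fixed number. In ours it changes as the trajectory drifts along the manifold, and could approach zero from below.

Adding a bounded corrector to $\log|w|$ in order to obtain a martingale is a classical device (see, e.g., Baxendale and Stroock, 1988; Benoist and Quint, 2016). The sign-indefinite Lyapunov function in Section 3.5 is modelled on Chetaev's instability criterion.

### 1.3 Organization of the Paper

Sections 2.1–2.3 describe the model, the algorithms and their linearization. The theorems are stated in Section 2.4, and their scope is discussed in Sections 2.5 and 2.6. Section 3 contains the proofs, starting with an overview.

## 2 Setting and Main Result

### 2.1 Network Model

Let $\mathfrak F:\mathbb R^D\times\mathbb R^d\to\mathbb R$ be smooth, and let $(y_i,z_i)$, $i\in[N]=\{1,\dots,N\}$, be training data, with $D>N$. Let $\ell\ge0$ be a smooth loss that vanishes exactly on the diagonal and satisfies $\partial_1^2\ell(z,z)=1$. Put
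$$\mathcal L_i(x)=\ell(\mathfrak F(x,y_i),z_i),\qquad \mathcal L=\frac1N\sum_{i}\mathcal L_i,\qquad \mathcal M=\{\mathcal L=0\},\qquad g_i(x)=\nabla_x\mathfrak F(x,y_i).$$

**Hypothesis H1.** For every $x\in\mathcal M$, the vectors $g_1(x),\dots,g_N(x)$ are linearly independent.

Then $\mathcal M$ is an embedded submanifold with normal space $\mathcal N(x)=\operatorname{span}\{g_i(x)\}$ and tangent space $\mathcal T(x)=\mathcal N(x)^\perp$. We write $\operatorname{vol}$ for its Riemannian volume.

### 2.2 Learning Algorithms

Fix a learning rate $\eta>0$ and a batch size $1\le B<N$. Let $\mathcal A$ be the set of $B$-element subsets of $[N]$, and let $\mathcal L_a=B^{-1}\sum_{i\in a}\mathcal L_i$ for $a\in\mathcal A$. The batches $\xi_1,\xi_2,\dots$ are independent and uniform on $\mathcal A$, and independent of the initialization. SGD is the recursion
$$X_{n+1}=X_n-\eta\nabla\mathcal L_{\xi_{n+1}}(X_n).\tag{2.1}$$
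SGD with momentum $\kappa\in(0,1)$ is the recursion
$$X_{n+1}=X_n-\eta\nabla\mathcal L_{\xi_{n+1}}(X_n)+\kappa(X_n-X_{n-1}).\tag{2.2}$$

We treat both as instances of a *random iteration with a fixed manifold*. By this we mean a process $X_{n+1}=\mathcal G_{\xi_{n+1}}(X_n)$, where

- $(\mathcal G_a)_{a\in\mathcal A}$ is a finite family of smooth self-maps of a Euclidean space;
- all $\mathcal G_a$ fix every point of an embedded submanifold $\mathcal M$ of positive codimension;
- the $\xi_n$ are i.i.d., independent of $X_0$, and take each value in $\mathcal A$ with positive probability.

For (2.2), the state is the pair $(X_n,X_{n-1})$. The fixed manifold is $\{(x,x):x\in\mathcal M\}$, which we identify with $\mathcal M$.

Set $X_{\lim}=\lim X_n$ if this limit exists and lies in $\mathcal M$, and $X_{\lim}=\emptyset$ otherwise. The support $\operatorname{supp}(X_{\lim})$ consists of the points of $\mathcal M$ each of whose neighborhoods contains $X_{\lim}$ with positive probability.

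**Hypothesis H2.** The law of the initial state is equivalent to Lebesgue measure.

**Hypothesis H3.** Preimages of Lebesgue-null sets under each $\mathcal G_a$ are Lebesgue-null.

Under H2 and H3, the state has an absolutely continuous law at every time.

### 2.3 Linear Stability

For $x\in\mathcal M$, the Jacobian $\mathcal G_a'(x)$ is the identity on the tangent space. Let $A_a(x)$ be the map it induces on the quotient by the tangent space, and set
$$\Psi_n(x)=A_{\xi_n}(x)\cdots A_{\xi_1}(x),\qquad \lambda(x)=\inf_{n\ge1}\frac1n\mathbb E\log\|\Psi_n(x)\|\in[-\infty,\infty).$$
By Kingman's theorem, the infimum is a limit, and $\frac1n\log\|\Psi_n(x)\|\to\lambda(x)$ almost surely. Since $\lambda$ is upper semicontinuous, the set of *strictly stable* points
$$\mathcal M_-=\{x\in\mathcal M:\lambda(x)<0\}$$
is open in $\mathcal M$. For (2.1) we have
$$A_a(x)=(\mathbb 1-\eta H_a(x))|_{\mathcal N(x)},\qquad H_a(x)=\frac1B\sum_{i\in a}g_i(x)g_i(x)^t,$$
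and $\lambda$ is the exponent of Chemnitz and Engel.

### 2.4 Main Result

**Definition 2.1.** The *exceptional set* $\mathcal E$ of (2.1) consists of those $x\in\mathcal M$ for which

- (a) $1/\eta$ is an eigenvalue of some $H_a(x)$, or
- (b) there is a nonempty $I\subseteq[N]$ with $|g_i(x)|^2=2B/\eta$ for all $i\in I$, and $g_i(x)\perp g_j(x)$ for all $i\in I$, $j\notin I$.

The set $\mathcal E$ is closed. It lies in the level sets, at the levels $1/\eta$ and $2B/\eta$, of finitely many continuous functions. Hence it has volume zero for all but countably many $\eta$. For $B=1$, a regular minimum in the sense of Chemnitz and Engel satisfies $|g_i|^2\notin\{1/\eta,2/\eta\}$ for all $i$, together with a connectivity condition. No regular minimum is therefore exceptional.

**Theorem A.** *Consider SGD (2.1) under H1, H2 and H3.*

*(i) For every Borel set $S\subseteq\mathcal M_-\cup(\mathcal M\setminus\mathcal E)$,*
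$$\mathbb P(X_{\lim}\in S)>0\iff\operatorname{vol}(S\cap\mathcal M_-)>0.\tag{2.3}$$

*(ii) Almost surely on the event $\{X_{\lim}\in\mathcal M\setminus\mathcal E\}$,*
$$\lim_{n\to\infty}\frac1n\log|X_n-X_{\lim}|=\lim_{n\to\infty}\frac1{2n}\log\mathcal L(X_n)=\lambda(X_{\lim})<0.$$

*(iii) A point $x^*\in\mathcal M\setminus\mathcal E$ lies in $\operatorname{supp}(X_{\lim})$ if and only if $x^*\in\overline{\mathcal M_-}$.*

The function $\lambda$ is continuous wherever all $A_a$ are invertible (Avila et al., 2023), so part (iii) contains the dichotomy of Chemnitz and Engel. Our proofs do not use this continuity.

**Theorem B.** *Consider SGD with momentum (2.2), for any $\eta>0$ and $\kappa\in(0,1)$, and let $\lambda$ and $\mathcal M_-$ refer to this iteration. Assume H1, and let the law of $(X_0,X_{-1})$ be equivalent to Lebesgue measure on $\mathbb R^{2D}$. Then (2.3) holds for every Borel set $S\subseteq\mathcal M$, and $\operatorname{supp}(X_{\lim})=\overline{\mathcal M_-}$. Almost surely on $\{X_{\lim}\in\mathcal M\}$,*
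$$\lim_{n\to\infty}\frac1n\log\big(|X_n-X_{\lim}|+|X_{n-1}-X_{\lim}|\big)=\lambda(X_{\lim})<0.$$

For the general statement, call a subspace *invariant* if every $A_a(x)$ maps it into itself. A minimal nonzero invariant subspace is called *irreducible*.

**Definition 2.2.** A point $x\in\mathcal M$ is *admissible* if

- all $A_a(x)$ are invertible;
- the space on which they act is a direct sum of irreducible subspaces;
- none of these summands carries a norm that is preserved by all $A_a(x)$.

**Theorem C.** *Consider a random iteration with a fixed manifold $\mathcal M$.*

*(i) Under H2 and H3, the equivalence (2.3) holds for all Borel sets $S\subseteq\mathcal M_-$.*

*(ii) For every initial law, almost surely: if $X_{\lim}$ is admissible, then $\limsup\frac1n\log|X_n-X_{\lim}|<0$.*

*(iii) Under H2 and H3, almost surely: if $X_{\lim}$ is admissible, then*
$$\lim_{n\to\infty}\frac1n\log|X_n-X_{\lim}|=\lim_{n\to\infty}\frac1n\log\operatorname{dist}(X_n,\mathcal M)=\lambda(X_{\lim})<0.$$

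### 2.5 Edge of Stability

By Theorem A, a trajectory of SGD can converge to a point on the edge of stability only inside $\mathcal E$. This does happen, so condition (b) cannot be dropped from Definition 2.1.

Take $D=d=N+1$, $\mathfrak F(x,y)=\tanh(x\cdot y)$, $y_i=e_i$, $z_i=0$, the square loss, $B=1$ and $\eta=2$. A step with index $i$ applies the map $t\mapsto t-2\tanh t/\cosh^2t$ to the $i$-th coordinate. This map is analytic and non-constant, so H3 holds. It strictly decreases $|t|$ for $t\neq0$, so SGD converges to a point of $\mathcal M$ almost surely. Yet all Jacobians on $\mathcal M$ are reflections, and $\lambda\equiv0$.

### 2.6 Possible Extensions and Outlook

Theorem C also applies to vector-valued regression and to dependent gradients, provided that $\mathcal M=\{\mathcal L=0\}$ is a manifold and $\operatorname{Hess}\mathcal L$ is positive definite on its normal spaces. In that case $x$ is admissible whenever no batch Hessian has the eigenvalue $1/\eta$ or $2/\eta$. Indeed, the $A_a(x)$ are then invertible and symmetric, and symmetry gives the decomposition into irreducible subspaces. On a summand with a preserved norm, their eigenvalues would be $\pm1$, hence $1$, contradicting positive definiteness.

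Two questions remain open here. We do not know whether plain SGD can put mass on minima with $\lambda\ge0$ that are exceptional only through condition (a). For momentum started with $X_{-1}=X_0$, Theorem C(ii) still gives exponential convergence, but our proof of Theorem B needs a random initial velocity.

## 3 Proofs of the Main Results

### 3.1 Overview

Section 3.2 introduces coordinates $(v,w)$ with $\mathcal M=\{w=0\}$. Section 3.3 proves Theorem C(i) by showing that, near a strictly stable point, the limit is a bi-Lipschitz function of the initial value of $v$.

The main step is Theorem C(ii). In Section 3.4 we correct $\log|w|$ to a submartingale on the summands with non-negative exponent. In Section 3.5 we show that convergence forces $\sum_n|w_n|^\beta<\infty$ for every $\beta>0$. Nonlinear errors are then summable, and in Section 3.6 a gambler's ruin argument excludes subexponential convergence.

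Section 3.7 shows that a rate faster than $\lambda(X_{\lim})$ occurs only on a null set, which yields Theorem C(iii). Section 3.8 deduces Theorems A and B.

Throughout, $\omega=(\xi_1,\xi_2,\dots)$, $\theta$ is the shift, and $\xi$ is a copy of $\xi_1$. The $\sigma$-algebra $\mathcal F_n$ is generated by the initial state and $\xi_1,\dots,\xi_n$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. "Almost surely" means outside a measurable null set, so we never need the set of admissible points to be measurable.

### 3.2 Local Coordinates

Until Section 3.8, $D$ is the dimension of the state space and $N$ is the codimension of $\mathcal M$. Around a given point of $\mathcal M$, choose coordinates $x=(v,w)\in\mathbb R^{D-N}\times\mathbb R^N$ in which the point is the origin and $\mathcal M=\{w=0\}$. Let $V$ be a product of two small open balls around the origin, and let $M=V\cap\{w=0\}$.

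By Hadamard's lemma, on $V$ the map $\mathcal G_a$ takes the form
$$f_a(x)=\big(v+R_a(x)w,\ A_a(x)w\big),$$
with bounded Lipschitz matrix functions $R_a$ and $A_a$. On $M$, the matrix $A_a$ represents the map from Section 2.3. Set $f_a(x)=x$ outside $V$, and consider the *local chain* $x_{n+1}=f_{\xi_{n+1}}(x_n)$, with $x_n=(v_n,w_n)$ and $x_0$ independent of $\omega$. If this chain converges to a point of $M$, then it never leaves $V$.

For $x_n\in V$ and $z\in M$,
$$|x_{n+1}-x_n|\le C|w_n|,\qquad |w_{n+1}-A_{\xi_{n+1}}(z)w_n|\le C|x_n-z|\,|w_n|.\tag{3.1}$$
If $\tilde x_n\in V$ is a second trajectory driven by the same noise, and $\Delta x_n=x_n-\tilde x_n$, then
$$\begin{aligned}|\Delta w_{n+1}-A_{\xi_{n+1}}(x_n)\Delta w_n|&\le C|\tilde w_n|\,|\Delta x_n|,\\ |\Delta v_{n+1}-\Delta v_n|&\le C|\Delta w_n|+C|\tilde w_n|\,|\Delta x_n|.\end{aligned}\tag{3.2}$$

When the chart is centered at an admissible point, we shrink $V$ so that each $f_a$ is injective on $V$, and $f_a'$ and $A_a$ have bounded inverses there. Then $|w_{n+1}|\asymp|w_n|$.

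Countably many such charts cover the admissible points. A trajectory that converges to one of these points agrees with a local chain from some time on. It therefore suffices to prove Theorem C(ii) and (iii) for the local chain in such a chart. In (ii) we may assume $w_0\ne0$. In (iii) we may assume, by absolute continuity, that $x_0$ is uniformly distributed on $V$.

**Lemma 3.1.** *Let $z\in M$ and $\gamma>\lambda(z)$. There are $\delta>0$ and a random variable $K(\omega)\ge1$, with $\mathbb P(\log K>t)\le Ce^{-ct}$, such that*
$$\|Y_n\cdots Y_1\|\le K(\omega)e^{\gamma n}$$
*for all $n\geq0$ and all matrices satisfying $\|Y_j-A_{\xi_j}(z)\|\le\delta$.*

*Proof.* Choose $m$ and $\varepsilon>0$ with $\mathbb E\log(\|\Psi_m(z)\|+\varepsilon)<m\gamma$. Choose $\delta$ so small that $\delta$-perturbations of the factors change a product of length $m$ by at most $\varepsilon$. Cutting the product into blocks of length $m$, we may take
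$$\log K=C+\sup_{l\ge0}\sum_{k<l}\Big[\log\big(\|\Psi_m(z)\circ\theta^{km}\|+\varepsilon\big)-m\gamma\Big].$$
The summands are i.i.d. and bounded, with negative mean. Hoeffding's inequality and a union bound over $l$ give the tail estimate. ∎

**Corollary 3.2.** *Almost surely, if $x_n\to x_\infty\in M$, then $\limsup\frac1n\log|w_n|\le\lambda(x_\infty)$.*

*Proof.* For rational $\gamma$, cover $M\cap\{\lambda<\gamma\}$ by countably many open sets $\{x:\max_a\|A_a(x)-A_a(z)\|<\delta\}$, with $z$ and $\delta$ as in Lemma 3.1. Apply the lemma from a time after which the trajectory stays in one of these sets. ∎

### 3.3 The Stable Case

*Proof of Theorem C(i).* Center the chart at a point of $\mathcal M_-$, and apply Lemma 3.1 at the origin with $\lambda(0)<\gamma<0$. Write $\mathcal B(R)$ for an open ball around $0$. Take $V=\mathcal B(3R)\times\mathcal B(3R)$ so small that $\|A_a(x)-A_a(0)\|\le\delta$ on $V$. By a union bound, the event
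$$\Omega_0=\{K(\theta^j\omega)\le K_0e^{-\gamma j/2}\text{ for all }j\ge0\}$$
has positive probability if $K_0$ is large. Fix such a $K_0$, and let $O=\overline{\mathcal B(2R)}\times\mathcal B(r)$ with $r$ small. The constants below do not depend on $r$.

Let $\omega\in\Omega_0$ and $x_0\in O$. By induction, the trajectory stays in $V$ and satisfies $|w_n|\le K_0re^{\gamma n}$ and $|v_n-v_0|\le Cr<R$. By (3.1), the limit $\pi_\omega(x_0)=\lim v_n$ exists.

Take two initial points in $O$ with $\Delta w_0=0$, and let $S_n=\max_{j\le n}|\Delta x_j|$. Variation of constants in (3.2) gives
$$|\Delta w_n|\le C\sum_{j<n}K(\theta^{j+1}\omega)e^{\gamma(n-j-1)}\,re^{\gamma j}S_n\le Cre^{\gamma n/2}S_n.$$
The second line of (3.2) then gives $|\Delta v_n-\Delta v_0|\le CrS_n$. For small $r$, it follows that $S_n\le2|\Delta v_0|$ and $|\Delta v_n-\Delta v_0|\le\frac12|\Delta v_0|$.

Thus $v\mapsto\pi_\omega(v,w)-v$ is $\frac12$-Lipschitz and bounded by $R$. Hence $\pi_\omega(\cdot,w)$ is bi-Lipschitz, and by the contraction principle its image contains $\mathcal B(R)$. By Fubini's theorem, a Borel set $S\subseteq\mathcal B(R)$ is null if and only if $O\cap\pi_\omega^{-1}(S)$ is null.

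Regard $S$ as a subset of $\mathcal M$. If $\operatorname{vol}(S)>0$, then by H2 the event $\{\omega\in\Omega_0,\ X_0\in O\cap\pi_\omega^{-1}(S)\}$ has positive probability. On this event, $X_{\lim}\in S$.

Now let $\operatorname{vol}(S)=0$. By ergodicity, almost surely $\theta^n\omega\in\Omega_0$ for infinitely many $n$. So $X_{\lim}\in S$ implies that, for some $n$, we have $\theta^n\omega\in\Omega_0$ and $X_n\in O\cap\pi_{\theta^n\omega}^{-1}(S)$. This has probability zero, because $X_n$ is absolutely continuous and independent of $\theta^n\omega$.

Countably many of the sets $\mathcal B(R)\times\{0\}$ cover $\mathcal M_-$, and the claim follows. ∎

### 3.4 Generated Matrix Semigroups

We need a replacement for $\log|y|$ whose drift has the correct sign in every single step, even when the exponent is zero.

**Definition 3.3.** A *gauge with constant $H\ge2$* on a Euclidean space $E$ is a function $U:E\setminus\{0\}\to\mathbb R$ such that $U(ty)=U(y)+\log t$ for $t>0$, $\big|U(y)-\log|y|\big|\le H$, and
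$$U(y')\ge U(y)-H\left(\frac{|y'-y|}{|y|}\right)^{1/H}\quad\text{whenever }|y'-y|\le\frac{|y|}H.\tag{3.3}$$
We set $U(0)=-\infty$.

Gauges are continuous away from $0$. We shall use the following *maximum rule*. Suppose that finitely many functions $u_i$ satisfy Definition 3.3 with respect to seminorms $|\cdot|_i$, with $u_i(y)=-\infty$ when $|y|_i=0$. If $\max_i|\cdot|_i$ is a norm, then $\max_iu_i$ is a gauge. Indeed, $\max_iu_i(y)=\log|y|+O(1)$, so an index attaining the maximum at $y$ satisfies $|y|_i\ge c|y|$. Inequality (3.3) for this index then gives (3.3) for the maximum, with a larger constant.

We also use a classical fact about strongly irreducible products (Bougerol and Lacroix, 1985, Part A, Section III.3). It requires neither moments nor a contraction property.

**Lemma 3.4.** *Let $Y_1,Y_2,\dots$ be i.i.d. invertible matrices taking countably many values. Suppose that no nonzero proper subspace has a finite orbit under the semigroup generated by these values. Then for every $y\ne0$, almost surely, $\inf_n|Y_n\cdots Y_1y|/\|Y_n\cdots Y_1\|>0$.*

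We recall Furstenberg's argument. A stationary measure $\mu$ for the transposed matrices on projective space charges no proper subspace. The martingale $(Y_n\cdots Y_1)^t\mu$ converges to a random measure $\mu_\omega$ with mean $\mu$. If the infimum vanishes, some limit point $Y$ of the normalized products annihilates $y$, and $\mu_\omega=Y^t\mu$ is carried by $y^\perp$. This has probability zero, since $\mu(y^\perp)=0$.

**Lemma 3.5.** *Let $(A_a)_{a\in\mathcal A}$ be invertible and act irreducibly on $E$, with exponent $\lambda$. Then there is a gauge $U$ on $E$ with*
$$\mathbb E\,U(A_\xi y)\ge U(y)+\lambda\qquad\text{for all }y\ne0.$$

*Proof.* *Step 1: reduction to strong irreducibility.* Among the proper subspaces with a finite orbit, $\{0\}$ included, choose one of maximal dimension. Let $\mathcal K$ be its orbit. Each $A_a$ permutes $\mathcal K$. The action is transitive, because a semigroup of permutations of a finite set is a group. The intersection of the members of $\mathcal K$ is invariant, and hence trivial.

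For $F\in\mathcal K$, put $|y|_F=\operatorname{dist}(y,F)$. Then $\max_F|\cdot|_F$ is a norm. Let $\|\Psi_n\|_F$ be the norm of the induced map $E/F\to E/\Psi_nF$. For $y\notin F$, define
$$J_n(F,y)=\log\frac{\|\Psi_n\|_F\,|y|_F}{|\Psi_ny|_{\Psi_nF}}\ge0.$$
For some constant $C_0$,
$$|J_{n+1}-J_n|\le C_0,\qquad J_{n+k}(F,y;\omega)\le J_n(F,y;\omega)+J_k(\Psi_nF,\Psi_ny;\theta^n\omega).\tag{3.4}$$

The process $\Psi_nF$ is an irreducible Markov chain on $\mathcal K$. Its excursions from $F$ induce i.i.d. invertible maps of $E/F$, and these satisfy the hypothesis of Lemma 3.4. To see this, suppose that $F\subsetneq F'\subsetneq E$ has a finite orbit under the products that fix $F$. Every product can be completed to one that fixes $F$ by left multiplication with one of finitely many products. So $F'$ has a finite orbit under all products, which contradicts maximality.

*Step 2: an exponential tail.* Let $J^*(F,y)$ be the supremum of $J_n(F,y)$ over the return times to $F$. It is almost surely finite by Lemma 3.4. If $|y|_F=|y'|_F=1$ and $|y-y'|_F\le e^{-t}/2$, then $J^*(F,y)\le t$ implies $J^*(F,y')\le t+\log2$. By compactness, the family of all $J^*(F,y)$ is therefore tight.

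There is $p>0$ such that the chain on $\mathcal K$ reaches any state from any other within $|\mathcal K|$ steps with probability at least $p$. Choose $t_0>0$ with $\mathbb P(J^*(F,y)>t_0)\le p/2$ for all $F$ and $y$, and let $t_1=t_0+C_0|\mathcal K|$. The strong Markov property at the first time $J_n>t_1$ gives
$$p\,\mathbb P(\sup_nJ_n>t_1)\le\mathbb P(J^*>t_0)\le p/2.$$
Restarting at that time and using (3.4), we get $\mathbb P(\sup_nJ_n>k(t_1+C_0))\le2^{-k}$ for all $k$. Hence, for some $\alpha\in(0,1]$,
$$\sup_{n,F,y}\mathbb E\,e^{\alpha J_n(F,y)}<\infty.\tag{3.5}$$

*Step 3: averaging.* Let $u_n(F,y)=\mathbb E\log|\Psi_ny|_{\Psi_nF}$ and $c_n(F)=\mathbb E\log\|\Psi_n\|_F$. By (3.5) and the inequality $\log(1+t)\le t^\alpha/\alpha$, for $y,y'\notin F$ we have
$$\big|u_n(F,y)-c_n(F)-\log|y|_F\big|\le C,\qquad u_n(F,y)-u_n(F,y')\le C\left(\frac{|y-y'|_F}{|y'|_F}\right)^\alpha.\tag{3.6}$$
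Moreover, $|c_n(F)-c_n(F')|\le C$ for $F,F'\in\mathcal K$. Indeed, the hitting time $\tau$ of $F'$ from $F$ is integrable, and $\log\|\Psi_{\tau+n}\|_F$ is within $C\tau$ of both $\log\|\Psi_n\|_F$ and $\log\|\Psi_n\circ\theta^\tau\|_{F'}$.

Fix $F_0\in\mathcal K$, and put $\bar u_n=\frac1n\sum_{k<n}(u_k-c_k(F_0))$. Since $\mathbb E\,u_k(A_\xi F,A_\xi y)=u_{k+1}(F,y)$, for fixed $y\notin F$ we have
$$\mathbb E\,\bar u_n(A_\xi F,A_\xi y)-\bar u_n(F,y)=c_n(F_0)/n+O(1/n).$$
By (3.6) and the Arzelà–Ascoli theorem, a subsequence of $\bar u_n$ converges to a function $u$. Each $u(F,\cdot)$ satisfies Definition 3.3 with respect to $|\cdot|_F$, and for some constant $\lambda'$,
$$\mathbb E\,u(A_\xi F,A_\xi y)=u(F,y)+\lambda'.$$
Thus $u(\Psi_nF,\Psi_ny)-n\lambda'$ is a martingale with bounded increments, and $\frac1n\log|\Psi_ny|_{\Psi_nF}\to\lambda'$ almost surely. Maximizing over $F$ gives $\frac1n\log|\Psi_ny|\to\lambda'$ for every $y\ne0$, so $\lambda'=\lambda$.

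By the maximum rule, $U=\max_Fu(F,\cdot)$ is a gauge. If $F$ attains the maximum at $y$, then $\mathbb E\,U(A_\xi y)\ge\mathbb E\,u(A_\xi F,A_\xi y)=U(y)+\lambda$. ∎

For each admissible $z\in M$, fix a decomposition $\mathbb R^N=\bigoplus_jE_j$ as in Definition 2.2. Let $\lambda_j$ be the exponent on $E_j$, so that $\lambda(z)=\max_j\lambda_j$. Let $U_j$ be the gauge on $E_j$ from Lemma 3.5.

Let $E_z^+$ be the sum of the summands with $\lambda_j\ge0$, and let $P_z$ be the projection onto $E_z^+$ along the other summands. Writing $y=\sum_jy_j$, the maximum rule shows that $U_z(y)=\max_{j:\lambda_j\ge0}U_j(y_j)$ is a gauge on $E_z^+$. It satisfies
$$\mathbb E\,U_z(A_\xi(z)y)\ge U_z(y).\tag{3.7}$$

### 3.5 Construction of Lyapunov Functions

The last condition of Definition 2.2 is used only in this section. We combine it with a theorem of Protasov and Voynov (2017, Theorem 2 and Corollary 1): if all products of an irreducible family of invertible real matrices have spectral radius one, then these matrices are orthogonal in a common basis.

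**Proposition 3.6.** *Almost surely, if $x_n$ converges to an admissible point of $M$, then $\sum_n|w_n|^\beta<\infty$ for every $\beta>0$.*

*Proof.* Fix a rational $\beta_0>0$ and an admissible $z$, and write $\mathcal Ph(y)=\mathbb E\,h(A_\xi(z)y)$. Choose $m$, and then $\beta\in(0,\beta_0]$, such that $\mathbb E\|\Psi_m(z)|_{E_j}\|^\beta<1$ for all $j$ with $\lambda_j<0$. On each $E_j$ we construct a continuous, positively $\beta$-homogeneous function $W_j$ with $\mathcal PW_j-W_j>0$ away from $0$.

If $\lambda_j<0$, take $W_j(y)=-\sum_{k<m}\mathbb E|\Psi_k(z)y|^\beta$. Then
$$(\mathcal PW_j-W_j)(y)=|y|^\beta-\mathbb E|\Psi_m(z)y|^\beta>0.$$

If $\lambda_j\ge0$, let $h=e^{\beta U_j}$. By Jensen's inequality, $\mathcal Ph\ge h$. Equality at $y\ne0$ forces $U_j(A_a(z)y)=U_j(y)$ for all $a$. For small $\varepsilon>0$, the series $W_j=\sum_{k\ge0}\varepsilon^k\mathcal P^kh$ converges locally uniformly, and
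$$\mathcal PW_j-W_j=\sum_{k\ge0}\varepsilon^k\mathcal P^k(\mathcal Ph-h)\ge0.$$
Suppose that this vanishes at some $y\ne0$. Then $U_j$ is constant on the orbit of $y$, so the orbit is bounded and bounded away from $0$. The orbit spans $E_j$, so the norms of all products on $E_j$ are bounded above and away from $0$. All products therefore have spectral radius one. The theorem of Protasov and Voynov now contradicts admissibility.

Let $W(y)=\sum_jW_j(y_j)$. By homogeneity and compactness of the unit sphere, there are $c>0$ and an open neighborhood $O\subseteq V$ of $z$ such that
$$\mathbb E\,W(A_\xi(x)w)-W(w)\ge c|w|^\beta\qquad\text{for all }x=(v,w)\in O.$$
Given $n_0$, let $\tau$ be the first $n\ge n_0$ with $x_n\notin O$. Since $W(w_n)$ is bounded, summing this inequality gives $\mathbb E\sum_{n_0\le n<\tau}|w_n|^\beta<\infty$. Hence $\sum_n|w_n|^{\beta_0}<\infty$ almost surely on the event that $x_n$ converges to a point of $O$. Countably many such sets $O$ cover the admissible points. ∎

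### 3.6 The Critical and Unstable Cases – Excluding Slow Convergence

The limit depends on the future noise, so we cannot linearize at the limit within a martingale argument. Instead, we split the possible limits into countably many sets with uniform constants. We then linearize at a point of such a set close to the current position.

**Lemma 3.7.** *The admissible points of $M$ are a countable union of sets $Z$ with $\overline Z\subset V$ and the following properties.*

- *(Z1) The map $z\mapsto P_z$ is bounded and Lipschitz on $Z$.*
- *(Z2) The gauges $U_z$, $z\in Z$, have a common constant $H$.*
- *(Z3) There are $m\in\mathbb N$ and $\zeta>0$ with $\mathbb E\log\big(\|\Psi_m(z)(\mathbb 1-P_z)\|+\zeta\big)\le-2H-2$ for all $z\in Z$.*

*Proof.* Each admissible $z$ satisfies (Z2) and (Z3) with some integers $H,m$ and some rational $\zeta$, because the exponent on $\ker P_z$ is negative.

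Write $P=P_z$ and $Q=\mathbb 1-P$. By Schur's lemma, a nonzero map between two summands that commutes with all $A_a(z)$ is an isomorphism, and so forces their exponents to agree. Thus $PXQ+QXP=0$ for every matrix $X$ that commutes with all $A_a(z)$. By linearity, there is an integer $L\ge\max(\|P\|,\|Q\|)$ such that
$$\|PXQ+QXP\|\le L\max_a\|[A_a(z),X]\|\qquad\text{for all }X.$$

Group the points according to $(H,m,\zeta,L)$. Subdivide the groups countably so that $\overline Z\subset V$ and $\|P_z-P_{z'}\|\le1/(4L^2)$ on each piece $Z$.

For $z,z'\in Z$, let $X=P_{z'}-P_z$. Then $[A_a(z),X]=[A_a(z)-A_a(z'),P_{z'}]$ has norm at most $C|z-z'|$. From $(P+X)^2=P+X$ we get $PXP=-PX^2P$ and $QXQ=QX^2Q$. Therefore
$$\|X\|\le C|z-z'|+2L^2\|X\|^2\le C|z-z'|+\tfrac12\|X\|,$$
which proves (Z1). ∎

Fix one nonempty such set $Z$. In the rest of this section, constants may depend on $Z$. Extend $P_z$ to a bounded Lipschitz matrix function $P(x)$ on $\mathbb R^D$, and define
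$$d_n=\operatorname{dist}(x_n,Z),\qquad \rho_n=\max\big(|P(x_n)w_n|,\ d_n^2\big),\qquad q_n=\frac{|w_n|^{32/31}}{\rho_n}.$$
Note that $d_n\ge|w_n|>0$, and that $\rho_n$ is small if and only if $d_n$ is small. The term $d_n^2$ takes over when $x_n$ is too far from $Z$ for a linearization on $Z$ to be accurate. The ratio $q_n$ is large only when $w_n$ is almost entirely in the contracting summands.

**Lemma 3.8.** *There are $r_0>0$ and $s\in(0,1)$ with the following property. For every deterministic $x_0$ with $d_0\le r_0$ and $q_0\le1$, we have $x_j\in V$, $\rho_j\asymp\rho_0$ and $q_j\asymp q_0$ for $j\le m$. Moreover,*
$$\mathbb E\,q_m^s\le(1-s/2)\,q_0^s+C|w_0|^{s/31}.\tag{3.8}$$

*Proof.* For small $r_0$, the first $m$ iterates stay in $V$. Choose $z\in Z$ with $|x_0-z|\le2d_0$, and put $y=P_zw_0$. By (3.1) and (Z1), for $j\le m$,
$$|w_j-\Psi_j(z)w_0|+|P(x_j)w_j-\Psi_j(z)y|+|d_j^2-d_0^2|\le Cd_0|w_0|\le C\rho_0^{47/32}.\tag{3.9}$$
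The last step uses $d_0\le\rho_0^{1/2}$ and $q_0\le1$. The matrices $\Psi_j(z)$, $j\le m$, and their inverses are uniformly bounded. Hence, uniformly as $r_0\to0$,
$$\rho_j=(1+o(1))\max\big(|\Psi_j(z)y|,\ d_0^2\big).$$
This gives $\rho_j\asymp\rho_0$, and so $q_j\asymp q_0$. By (3.7), $\mathbb E\log|\Psi_m(z)y|\ge\log|y|-2H$. For small $r_0$, it follows that
$$\mathbb E\log\rho_m\ge\log\rho_0-2H-1.\tag{3.10}$$

Let $\varepsilon>0$ be small, and suppose first that $\rho_0\le\varepsilon|w_0|$. Then $|y|\le2\varepsilon|w_0|$. If $\varepsilon$ and $r_0$ are small enough, (3.9) gives
$$|w_m|\le\big(\|\Psi_m(z)(\mathbb 1-P_z)\|+\zeta\big)|w_0|.$$
Together with (Z3) and (3.10), this yields $\mathbb E\log(q_m/q_0)\le-1$. Since $|\log(q_m/q_0)|\le C$, for small $s$ we obtain $\mathbb E(q_m/q_0)^s\le1-s+Cs^2\le1-s/2$.

If instead $\rho_0>\varepsilon|w_0|$, then $q_m\le Cq_0\le C|w_0|^{1/31}$. So (3.8) holds in both cases. ∎

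**Lemma 3.9.** *The event that $\rho_n\to0$, $q_n\to0$ and $\sum_n|w_n|^\beta<\infty$ for all $\beta>0$ has probability zero.*

*Proof.* Let $\beta=1/(32H)$, and let $r\le r_0^2$ be small. The constants below do not depend on $r$. For fixed $n_0$, let $\sigma$ be the first $n\ge n_0$ at which one of the inequalities
$$\rho_n\le r,\qquad q_n\le1,\qquad \sum_{i=n_0}^n|w_i|^\beta\le1$$
fails. It suffices to show that $\mathbb P(\sigma=\infty,\ \rho_n\to0)=0$.

We divide time into stages, starting with $\tau_0=n_0$. If $\tau_k<\sigma$, put $\ell_k=-\log\rho_{\tau_k}\ge\log(1/r)$, and let $\tau_{k+1}$ be the first $n>\tau_k$ with $-\log\rho_n\notin(\ell_k/2,\,2\ell_k)$. Otherwise put $\tau_{k+1}=\infty$. Call stage $k$ *deep* if $\tau_{k+1}<\sigma$ and $\ell_{k+1}\ge2\ell_k$. We claim that
$$\mathbb P(\text{stage }k\text{ is deep}\mid\mathcal F_{\tau_k})\le2/5.\tag{3.11}$$

*Step 1: freezing the linearization.* Condition on $\mathcal F_{\tau_k}$, with $\tau_k<\sigma$. Write $\ell=\ell_k$ and $\tau'=\tau_{k+1}\wedge\sigma$. Choose $z\in Z$ with $|x_{\tau_k}-z|\le2d_{\tau_k}\le2e^{-\ell/2}$.

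For $\tau_k\le i<\tau'$, we have $|w_i|\le\rho_i^{1/2}\le e^{-\ell/4}$, and hence $|w_i|\le e^{-\ell/8}|w_i|^\beta$. By (3.1) and the definition of $\sigma$,
$$|x_n-z|\le Ce^{-\ell/8}\qquad(\tau_k\le n\le\tau').$$
For $n<\tau'$, we also have $e^{-\ell/8}\le\rho_n^{1/16}$ and $|w_n|\le\rho_n^{31/32}$. In the final step, $|w_n|$ and $\rho_n$ change by bounded factors (Lemma 3.8). Consequently,
$$|x_n-z|\,|w_n|\le C\rho_n^{33/32}\qquad(\tau_k\le n\le\tau').\tag{3.12}$$
Put $y_n=P_zw_n$ and $\tilde\rho_n=\max\big(e^{U_z(y_n)},d_n^2\big)$. By (3.12) and (Z1), $\tilde\rho_n\asymp\rho_n$ on this time interval.

*Step 2: the drift.* We show that, for $\tau_k\le n<\tau'$,
$$\mathbb E[\log\tilde\rho_{n+1}\mid\mathcal F_n]\ge\log\tilde\rho_n-C|w_n|^\beta.\tag{3.13}$$

If $\tilde\rho_n=d_n^2$, then $d_n\ge c\rho_n^{1/2}\ge c|w_n|^{16/31}$. Thus $|d_{n+1}-d_n|/d_n\le C|w_n|^{15/31}$, and (3.13) follows from $\tilde\rho_{n+1}\ge d_{n+1}^2$.

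Otherwise $\rho_n\asymp|y_n|\le C|w_n|$. By (3.1) and (3.12),
$$\frac{|y_{n+1}-A_{\xi_{n+1}}(z)y_n|}{|A_{\xi_{n+1}}(z)y_n|}\le C\rho_n^{1/32}\le C|w_n|^{1/32}.$$
Now (3.13) follows from (3.3) and (3.7).

*Step 3: gambler's ruin.* The errors in (3.13) sum to at most $C$ before time $\sigma$. Hence, for every $n\ge\tau_k$,
$$\mathbb E[-\log\rho_{n\wedge\tau'}\mid\mathcal F_{\tau_k}]\le\ell+C.$$
The variable $-\log\rho_{n\wedge\tau'}$ is always at least $\ell/2-C$. It is at least $2\ell$ if the stage is deep and has ended by time $n$. Letting $n\to\infty$, we find that the conditional probability of a deep stage is at most $1/3+C/\ell$. For small $r$, this proves (3.11).

By (3.11) and the strong law for bounded martingale differences, the deep stages almost surely have upper density at most $2/5$. On $\{\sigma=\infty,\ \rho_n\to0\}$, every $\tau_k$ is finite. A deep stage has $\ell_{k+1}\le2\ell_k+C\le2^{5/4}\ell_k$, and every other stage has $\ell_{k+1}\le\ell_k/2$. So, almost surely on this event,
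$$\limsup_{k\to\infty}\frac1k\log_2\ell_k\le\frac25\cdot\frac54-\frac35<0.$$
This contradicts $\ell_k\ge\log(1/r)$. ∎

We finish with the theorem of Robbins and Siegmund (1971). It states that if $Y_k,a_k,b_k\ge0$ are adapted to a filtration $(\mathcal H_k)$ and $\mathbb E[Y_{k+1}\mid\mathcal H_k]\le Y_k-a_k+b_k$, then almost surely on $\{\sum b_k<\infty\}$ the sequence $Y_k$ converges and $\sum a_k<\infty$.

*Proof of Theorem C(ii).* By Lemma 3.7, it suffices to consider trajectories that converge to a point $z\in Z$. Put $Y_k=\min(q_{km}^s,1)$. By Lemma 3.8,
$$\mathbb E[Y_{k+1}\mid\mathcal F_{km}]\le Y_k-\frac s2Y_k\mathbf 1_{\{Y_k<1\}}+C|w_{km}|^{s/31}+\mathbf 1_{\{d_{km}>r_0\}}.$$
On the trajectories considered, the last two terms are almost surely summable, by Proposition 3.6. Hence $Y_k$ converges and $\sum_kY_k\mathbf 1_{\{Y_k<1\}}<\infty$. So either $Y_k\to0$, or $Y_k=1$ for all large $k$.

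In the first case, $q_n\to0$ by Lemma 3.8. This is excluded almost surely by Lemma 3.9 and Proposition 3.6.

In the second case, $|P(x_{km})w_{km}|\le|w_{km}|^{32/31}$ for large $k$, and hence $|P_zw_{km}|=o(|w_{km}|)$. By (3.1), for large $k$,
$$|w_{(k+1)m}|\le\big(\|(\Psi_m(z)\circ\theta^{km})(\mathbb 1-P_z)\|+\zeta\big)|w_{km}|.$$
Almost surely, each word of length $m$ occurs with its expected frequency among the consecutive blocks of $\omega$. This event does not depend on $z$. By (Z3), $|w_{km}|$ therefore decays exponentially. So do $|w_n|$ and $|x_n-z|\le C\sum_{i\ge n}|w_i|$. ∎

### 3.7 The Critical and Unstable Cases – Excluding Fast Convergence

In this section, $x_0$ is uniformly distributed on $V$. The maps $f_a$ are injective on $V$, with Jacobian determinants bounded away from zero. Hence there is $C_1>0$ such that, for every $m$, the law of $x_m$ has density at most $Ce^{C_1m}$ on $V$.

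**Proposition 3.10.** *Almost surely, if $x_n$ converges exponentially fast to an admissible point $x_\infty\in M$, then $\liminf\frac1n\log|w_n|\ge\lambda(x_\infty)$.*

*Proof.* Fix rationals $b$, $\varepsilon>0$ and $\gamma>0$. Consider the trajectories whose limit is admissible and satisfies $\lambda(x_\infty)\ge b$, and for which $|x_n-x_\infty|\le e^{-\gamma n}$ eventually. It suffices to show that almost all of them satisfy $|w_n|>e^{(b-\varepsilon)n}$ eventually.

Choose $\vartheta\in(0,1)$ with $(C_1+|b|)\vartheta\le\varepsilon/3$, and let $\varepsilon'=\min(\varepsilon/3,\gamma\vartheta/5)$. For each $n$, put
$$m=\lfloor\vartheta n\rfloor,\qquad k=n-m,\qquad\delta=e^{-\gamma m},\qquad\Gamma=e^{\varepsilon'n}.$$
Then $n^2\Gamma^4\delta\to0$ as $n\to\infty$.

*Step 1: good noise.* Call $\omega$ *$(z,n)$-good* if
$$\|\Psi_j(z)\circ\theta^i\|\le\Gamma e^{\lambda(z)j}\quad(i+j\le n),\qquad\|\Psi_k(z)\|\ge\Gamma^{-1}e^{\lambda(z)k}.$$
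For fixed admissible $z$, this fails with exponentially small probability. For the upper bounds, use Lemma 3.1 with the rate $\lambda(z)+\varepsilon'/2$ and a union bound over $i$. For the lower bound, take a summand with exponent $\lambda(z)$, its gauge $U$ and a unit vector $y$ in it. Then apply Azuma's inequality to $U(\Psi_j(z)y)-j\lambda(z)$, which is a submartingale with bounded increments.

For $L\in\mathbb N$, let $Z$ now denote the set of admissible $z\in M$ such that $\lambda(z)\ge b$ and the failure probability is at most $Le^{-n/L}$ for all $n$. It suffices to treat limits in one such set. Let $E_n$ be the event that $x_0,\dots,x_n\in V$ and
$$\operatorname{dist}(x_m,Z)\le\delta,\qquad\max_{m\le j\le n}|x_j-x_m|\le2\delta,\qquad|w_n|\le e^{(b-\varepsilon)n}.$$
By the Borel–Cantelli lemma, it remains to show that $\sum_n\mathbb P(E_n)<\infty$.

For each $v$ with $\operatorname{dist}((v,0),Z)\le\delta$, choose $z(v)\in Z$ within distance $2\delta$ of $(v,0)$. A countable dense subset of $Z$ makes this choice measurable. On $E_n$, the points $x_m,\dots,x_n$ lie within $5\delta$ of $z(v_m)$. Since $\theta^m\omega$ is independent of $x_m$, the part of $E_n$ on which $\theta^m\omega$ is not $(z(v_m),n)$-good has probability at most $Le^{-n/L}$.

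*Step 2: comparing two trajectories.* Fix $v$, write $z=z(v)$ and $\lambda=\lambda(z)$, and fix a $(z,n)$-good noise sequence. Relabel time $m$ as time $0$. Consider two trajectories with $v_0=\tilde v_0=v$ that stay in $V$, and within $5\delta$ of $z$, up to time $k$.

The function $\lambda$ is bounded on $M$. So goodness and variation of constants show that, if $y_{j+1}=A_{\xi_{j+1}}(z)y_j+e_j$ with $|e_j|\le\varrho e^{\lambda j}$ for $j<k$, then
$$|y_j-\Psi_j(z)y_0|\le Cn\Gamma\varrho\,e^{\lambda j}\qquad(j\le k).\tag{3.14}$$

By (3.1), this applies to $\tilde w_j$ with $\varrho=C\delta\max_{j\le k}e^{-\lambda j}|\tilde w_j|$. For large $n$, it gives $|\tilde w_j|\le C\Gamma\delta e^{\lambda j}$. Since also $|\tilde w_j|\le5\delta$,
$$|\tilde w_j|\le C\Gamma\delta\,e^{\min(\lambda,0)j}.$$

Let $S=\max_{j\le k}e^{-\lambda j}|\Delta w_j|$. The second line of (3.2) gives $|\Delta v_{j+1}|\le(1+C\delta)|\Delta v_j|+C|\Delta w_j|$. Since $\Delta v_0=0$,
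$$|\Delta x_j|\le CnS\,e^{\max(\lambda,0)j}.$$

By the first line of (3.2), we may therefore apply (3.14) to $\Delta w_j$ with $\varrho=Cn\Gamma\delta S$. For large $n$, this first gives $S\le2\Gamma|\Delta w_0|$, and then
$$|\Delta w_k-\Psi_k(z)\Delta w_0|\le Cn^2\Gamma^3\delta\,e^{\lambda k}|\Delta w_0|\le\tfrac12\Gamma^{-1}e^{\lambda k}|\Delta w_0|.$$
Fix a direction in which $\Psi_k(z)$ attains its norm. If $\Delta w_0$ is parallel to this direction, then
$$|\Delta w_k|\ge\tfrac12\Gamma^{-1}e^{bk}|\Delta w_0|.\tag{3.15}$$

*Step 3: the volume estimate.* Return to the original time labels. Fix $v_m=v$ and a good sequence $\theta^m\omega$, and consider the set of values of $w_m$ for which $E_n$ occurs. By (3.15), this set meets every line in the chosen direction in a set of diameter at most $4\Gamma e^{bm-\varepsilon n}$. As $V$ is bounded, its Lebesgue measure is at most $C\Gamma e^{bm-\varepsilon n}$. Fubini's theorem and the density bound for $x_m$ give
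$$\mathbb P(E_n)\le Le^{-n/L}+C\Gamma e^{(C_1+b)m-\varepsilon n}\le Le^{-n/L}+Ce^{-\varepsilon n/3}$$
for large $n$. This is summable. ∎

*Proof of Theorem C(iii).* Almost surely, convergence to an admissible point $x_\infty$ is exponential, by part (ii). Proposition 3.10 and Corollary 3.2 then give $\frac1n\log|w_n|\to\lambda(x_\infty)$. Since the convergence is exponential, $\lambda(x_\infty)<0$. Finally, $|w_n|\le|x_n-x_\infty|\le C\sum_{i\ge n}|w_i|$, and for large $n$ the distance to $\mathcal M$ is comparable to $|w_n|$. ∎

### 3.8 Stochastic Gradient Descent with and without Momentum

We return to the notation of Section 2.1. Since $B<N$, for any $i\ne j$ there are two batches that differ only by exchanging $i$ and $j$. For these batches,
$$B(H_a-H_{a'})=g_ig_i^t-g_jg_j^t.\tag{3.16}$$
In particular, every $g_ig_i^t$ is a linear combination of the matrices $H_a$.

*Proof of Theorem A.* We show that every $x\in\mathcal M\setminus\mathcal E$ is admissible. The maps $A_a(x)$ are invertible and symmetric. Orthogonal complements of invariant subspaces are thus invariant, and $\mathcal N(x)$ is a direct sum of irreducible subspaces.

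Suppose that a summand $E$ carries a preserved norm. By (3.16), $E$ is invariant under each $g_ig_i^t$, so either $g_i\in E$ or $g_i\perp E$. The set $I=\{i:g_i\in E\}$ is nonempty, because the $g_i$ span $\mathcal N(x)$.

Each $A_a|_E$ has eigenvalues in $\{1,-1\}$. Hence $\frac\eta{2B}\sum_{i\in a\cap I}g_ig_i^t$ is an orthogonal projection. Its nonzero eigenvalues are the eigenvalues of the positive definite matrix $\frac\eta{2B}(g_i\cdot g_j)_{i,j\in a\cap I}$, which must therefore be the identity. So $|g_i|^2=2B/\eta$ for all $i\in I$. This gives $x\in\mathcal E$, a contradiction.

Parts (i) and (ii) now follow from Theorem C(i) and (iii), since $\mathcal L\asymp\operatorname{dist}(\cdot,\mathcal M)^2$ near each point of $\mathcal M$.

For (iii), every neighborhood of a point of $\overline{\mathcal M_-}$ meets the open set $\mathcal M_-$ in a set of positive volume. A point outside the closed set $\overline{\mathcal M_-}\cup\mathcal E$ has a neighborhood disjoint from that set. Apply (i) in both cases. ∎

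*Proof of Theorem B.* The map
$$(x,x')\mapsto\big((1+\kappa)x-\eta\nabla\mathcal L_a(x)-\kappa x',\ x\big)$$
is a diffeomorphism of $\mathbb R^{2D}$, so H3 holds. By Theorem C and the last paragraph of the preceding proof, it remains to show that every fixed point $(x,x)$, $x\in\mathcal M$, is admissible.

The Jacobians are invertible and preserve $\mathcal T\times\mathcal T$ and $\mathcal N\times\mathcal N$. On the quotient of $\mathcal T\times\mathcal T$ by its diagonal, they act as $\kappa\mathbb 1$. This space is a direct sum of invariant lines, none of which carries a preserved norm. On $\mathcal N\times\mathcal N$, they act as
$$\hat A_a=\begin{pmatrix}(1+\kappa)\mathbb 1-\eta H_a&-\kappa\mathbb 1\\ \mathbb 1&0\end{pmatrix}.$$
We have
$$\sum_{a,a'}(\hat A_a-\hat A_{a'})^2=\eta^2\begin{pmatrix}Q&0\\0&0\end{pmatrix},\qquad Q=\sum_{a,a'}(H_a-H_{a'})^2.$$
If $Qy=0$, then $(g_i\cdot y)g_i=(g_j\cdot y)g_j$ for all $i\ne j$, by (3.16). By H1, this forces $y\perp\mathcal N$. So $Q$ is positive definite on $\mathcal N$, and the projection onto the first factor is a polynomial in the matrices $\hat A_a$.

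Every invariant subspace is consequently a product $E\times E'$. Applying $\hat A_a$ to $E\times\{0\}$ and to $\{0\}\times E'$ shows that $E=E'$, and that $E$ is invariant under all $H_a$. Then $E^\perp\times E^\perp$, with complements taken in $\mathcal N$, is an invariant complement. Hence $\mathcal N\times\mathcal N$ is a direct sum of irreducible subspaces.

On a nonzero invariant subspace $E\times E$, the determinant of $\hat A_a$ is $\kappa^{\dim E}\in(0,1)$. No norm on it is therefore preserved. ∎
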